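# On the avoidance of spurious stationary points by the gradient method for quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For quasiconvex objectives, the multiobjective gradient method with Armijo search may converge to a stationary point that is not weakly efficient. We ask whether a random starting point avoids such spurious points. We consider unconstrained real analytic problems whose spurious points satisfy a rank condition, and take the stepsize parameter below a curvature bound and outside a countable set. We show that the spurious points are avoided from almost every starting point if and only if none of them lies on a barrier, that is, a connected component of a level set of an objective consisting entirely of its critical points. The curvature bound is unnecessary when there are countably many spurious points. For one objective, neither the rank condition nor any restriction on the stepsize parameter is needed. Avoidance fails for $C^\infty$ objectives and for constrained problems, even with a single spurious point.

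**Keywords:** Armijo-type search; Degenerate saddle points; Multiobjective optimization; Quasiconvex functions; Random initialization.

**Mathematical Subject Classification (2020):** 90C29, 90C26, 90C30.

## 1 Introduction

Descent methods for multicriteria optimization decrease all the objectives at every iteration and need no weights chosen in advance. The basic one is the gradient method of Fliege and Svaiter [1], extended to constrained problems in [2]. In general, one can only expect its limit points to be stationary.

Bello Cruz, Lucambio Pérez and Melo [3] proved that, for quasiconvex objectives, the whole sequence converges to a stationary point whenever it has an accumulation point. To obtain a weakly efficient limit they assume pseudoconvexity. See [4] for the scalar case, [5] for inexact directions and general cones, and [6] for adaptive variants.

We call a stationary point *spurious* if it is not weakly efficient. Such points can trap the method. For the quasiconvex function $x_1^3$ on $\mathbb R^n$, the whole level set $x_1=0$ is critical, and the iterates cannot cross it once they are close to it. For $x_1^3+x_2^3$ on $\mathbb R^2$, which is not quasiconvex, the only critical point attracts all the small points of the positive quadrant. A third example is
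$$g_0(\xi,u)=(u+\Lambda\|\xi\|^2)^3+\|\xi\|^4\,(u+\Lambda\|\xi\|^2),\qquad(\xi,u)\in\mathbb R^{n-1}\times\mathbb R. \tag{1}$$
For large $\Lambda$ this polynomial is quasiconvex. Its only critical point is the origin, which is not a minimizer.

In this paper we ask when a random starting point can replace pseudoconvexity. We will see that the origin in (1) is avoided almost surely. More generally, under the hypotheses described below, the mechanism of the first example is the only way to trap a set of positive measure.

For scalar problems, almost sure avoidance is known at strict saddle points, where the Hessian has a negative eigenvalue; see [7, 8, 9], and [10] for a modified Armijo search. These results rest on stable manifold theorems. They do not apply here, because the Hessian of a quasiconvex function is zero at every critical point that is not a minimizer. Degenerate saddle points have been treated by algorithms that use third derivatives [11]. We know of no earlier avoidance result for the gradient method at the spurious points of quasiconvex problems, even for one objective.

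We consider unconstrained problems whose spurious points satisfy a rank condition. For analytic objectives, and a stepsize parameter below a curvature bound and outside a countable set, Theorem 2 gives a necessary and sufficient condition for almost sure avoidance. Corollary 1 removes the curvature bound when there are countably many spurious points. Corollary 2 settles the scalar analytic case for all values of the parameters.

The proofs use volume in place of stable manifolds. Quasiconvexity forces the leading Taylor term at a spurious point to be a power of a linear form. As a consequence, the iteration contracts volume only as fast as it shortens its steps, and this is too slow to squeeze a set of positive measure into a set of codimension two. Two auxiliary ideas appear in [10]: discarding exceptional stepsizes so that preimages of null sets are null, and reducing a line search to a constant stepsize. There the search is modified so that it stabilizes. Here we prove that the original search does so.

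The article is organized as follows. Section 2 contains definitions and two lemmas on quasiconvex functions. Section 3 recalls the algorithm, and Section 4 contains the convergence analysis. Section 5 shows that the results extend neither to $C^\infty$ objectives nor to constrained problems.

## 2 Definitions and preliminary results

Throughout, $n\ge2$ and $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is of class $C^\infty$ and quasiconvex, meaning that every $f_i$ has convex sublevel sets. The symbols $\preceq$ and $\prec$ denote componentwise weak and strict inequality. We write $|A|$ for Lebesgue measure and $\mathcal H^{n-1}$ for Hausdorff measure. "Null" means Lebesgue null, and "analytic" means real analytic.

A point $x$ is *weakly efficient* if no $y$ satisfies $f(y)\prec f(x)$. It is *stationary* if no $h$ satisfies $J_f(x)h\prec0$. The points that are not weakly efficient form an open set.

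A differentiable quasiconvex function $g$ satisfies [12]
$$g(y)\le g(x)\ \Longrightarrow\ \langle\nabla g(x),y-x\rangle\le0. \tag{2}$$
If $g(y)<g(x)$ and $\nabla g(x)\ne0$, the last inequality is strict, since (2) applies to all points near $y$. Hence at every spurious point the gradient of some $f_i$ vanishes.

A spurious point is *regular* if exactly one gradient vanishes there, and any $n$ or fewer of the other gradients are linearly independent. For $m\le n+1$ this says that $J_f$ has rank $m-1$, which is the rank assumption of Smale [13]. For $m=1$ it always holds. For $m=2$ it says that the two gradients do not both vanish.

The *order* of a critical point $z$ of $g$ is the least $d\ge2$ with $D^dg(z)\neq0$, or $\infty$ if there is none. The order of a regular spurious point is its order for the component whose gradient vanishes. It is finite when $f$ is analytic.

The algebraic step in the next lemma is the homogeneous case of the description of quasiconvex polynomials of odd degree in [14].

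**Lemma 1.** *Let $g$ be quasiconvex and of class $C^\infty$, and let $z$ be a critical point with $g(z)>\inf g$. Then $\nabla^2g(z)=0$. If $z$ has finite order $d$, then $d$ is odd, $d\ge 3$, and there exist $c>0$ and a unit vector $a$ such that:*

*i) $g(z+h)=g(z)+c\langle a,h\rangle^d+O(\|h\|^{d+1})$;*

*ii) $\langle a,y-z\rangle<0$ whenever $g(y)<g(z)$;*

*iii) $\nabla g(x)/\|\nabla g(x)\|\to a$ as $x\to z$ with $\nabla g(x)\ne0$.*

*Proof.* Let the order $d$ be finite. The nonzero form
$$P(h)=\lim_{s\downarrow0}s^{-d}\big(g(z+sh)-g(z)\big)$$
is quasiconvex, being a pointwise limit of quasiconvex functions. We have $P(y-z)\le0$ on the nonempty open set $\{y:g(y)<g(z)\}$, so $P(h_0)<0$ for some $h_0$. If $d$ were even, then $0=P(0)\le\max\{P(h_0),P(-h_0)\}<0$. Thus $d$ is odd. In particular, order $2$ is impossible.

The convex cone $\{P\le0\}$ is not the whole space, so it lies in a half-space $\{\langle a,\cdot\rangle\le0\}$ with $\|a\|=1$. Since $P$ is odd, it is positive where $\langle a,\cdot\rangle>0$ and negative where $\langle a,\cdot\rangle<0$. Also $-P$ is quasiconvex, so $P$ is monotone on every line. On a line parallel to $a^\perp$ and not contained in it, $P$ is a monotone polynomial of constant sign, hence constant. This proves (i). Item (ii) follows because $\langle a,y-z\rangle\le0$ on the open set $\{g<g(z)\}$.

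Finally, let $\langle a,h\rangle<0$ and fix $s>0$ with $g(z+sh)<g(z)$. By (2), $\langle\nabla g(x),z+sh-x\rangle\le0$ for $x$ near $z$. So every limit $b$ of normalized gradients satisfies $\langle b,h\rangle\le0$ for all such $h$, which gives $b=a$. □

A *barrier* of $g$ is a connected component of a level set $\{g=t\}$, with $t>\inf g$, all of whose points are critical.

**Lemma 2.** *Let $g$ be analytic and quasiconvex. The critical points that are not minimizers and lie on no barrier form a set of $\mathcal H^{n-1}$ measure zero. Near each of its points, a barrier coincides with the level set containing it.*

*Proof.* Let $t>\inf g$, let $L=\{g=t\}$, and let $z\in L$ be critical. Take $a$ and $d$ from Lemma 1, and use orthogonal coordinates $(\xi,u)$ centered at $z$, with $u=\langle a,x-z\rangle$.

In a small ball around $z$, and for all unit vectors $e$ with $\langle a,e\rangle\ge1/2$, we have $\partial_eg\ge0$ by Lemma 1(iii) and $\partial_e^dg>0$ by continuity. So $g$ is strictly increasing in these directions. Hence, near $z$, the set $L$ is the graph of a Lipschitz function $u=U(\xi)$. This graph is connected, which proves the last assertion.

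By the Weierstrass preparation theorem [15], $g-t$ is a nonvanishing function times a Weierstrass polynomial $Q(\xi,u)$ of degree $d$ in $u$. For small $\xi$, its only real root is $U(\xi)$. Factor $Q$ into monic irreducible polynomials over the ring of real analytic germs in $\xi$. Let $Q_1$ be the product of the distinct factors, and $Q_2$ the product of the distinct repeated factors. The discriminant $\Delta(\xi)$ of $Q_1$ is not identically zero.

If $Q_2$ has odd degree, it has a real root for each small $\xi$, and this root must be $U(\xi)$. Since $Q_2^2$ divides $Q$, all the points of $L$ near $z$ are critical.

If $Q_2$ has even degree and $\Delta(\xi)\ne0$, then $Q_2(\xi,\cdot)$ has simple roots, at most one of them real, and therefore none real. So $U(\xi)$ is a simple root of $Q$. The critical points of $L$ near $z$ then lie over $\{\Delta=0\}$, and have $\mathcal H^{n-1}$ measure zero.

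Thus near each point of $L$, either all the points of $L$ are critical, or the critical ones have $\mathcal H^{n-1}$ measure zero. These alternatives are mutually exclusive and open in $L$, so each component of $L$ satisfies one of them throughout. The result follows because an analytic function has countably many critical values [16]. □

## 3 The gradient algorithm

Fix $\beta>0$ and $\sigma\in(0,1)$. The algorithm of [3], with feasible set $\mathbb R^n$, reads as follows.

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iterative step:** Given $x^k$, let
$$v^k=\arg\min_{v\in\mathbb R^n}\Big\{\frac{\|v\|^2}2+\beta\max_{1\le i\le m}\langle\nabla f_i(x^k),v\rangle\Big\}.$$
Stop if $v^k=0$. Otherwise let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x^k+\gamma v^k)\preceq f(x^k)+\sigma\gamma J_f(x^k)v^k, \tag{3}$$
and put $x^{k+1}=x^k+\gamma_kv^k$.

We call the resulting sequence a *run*. A run that stops is regarded as converging to its last point.

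By duality, $v^k=-\beta p(x^k)$, where $p(x)$ is the element of least norm in the convex hull of the gradients $\nabla f_i(x)$; see [1]. Among the elements of this hull, it is characterized by
$$\langle\nabla f_i(x),p(x)\rangle\ge\|p(x)\|^2,\qquad i=1,\dots,m. \tag{4}$$
The map $p$ is continuous and vanishes exactly at the stationary points.

**Proposition 1.** *Every accumulation point of a run is stationary. A run either converges or satisfies $\|x^k\|\to\infty$. It converges if some $f_i$ has bounded sublevel sets.*

*Proof.* The first assertion is Theorem 1 of [2]. By monotonicity, any accumulation point belongs to $T=\{x:f(x)\preceq f(x^k)\ \forall k\}$. By Theorem 1 of [3], the run converges when $T\neq\emptyset$. □

**Lemma 3.** *There is a countable set $E_0\subset(0,\infty)$ such that, if $\beta\notin E_0$ and $N$ is null, then the starting points whose runs meet $N$ form a null set. If $m=1$ and $f$ is analytic and has a spurious point, one may take $E_0=\emptyset$.*

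*Proof.* For nonempty $I\subset\{1,\dots,m\}$, let $\Omega_I$ be the open set where the gradients $\nabla f_i$, $i\in I$, are affinely independent. Let $p_I(x)$ be the element of least norm in their affine hull. The map $p_I$ is smooth on $\Omega_I$. By Carathéodory's theorem, each step of a run is given by one of the countably many maps $x\mapsto x-\tau p_I(x)$ with $\tau=2^{-l}\beta$.

Each $x\in\Omega_I$ belongs to at most $n$ of the sets
$$S_{I,\tau}=\{x\in\Omega_I:\det(\mathrm{Id}-\tau Dp_I(x))=0\},\qquad\tau>0.$$
So only countably many of these sets have positive measure. Let $E_0$ consist of the $\beta$ for which some $S_{I,2^{-l}\beta}$ has positive measure. For $\beta\notin E_0$, each of the above maps is a local diffeomorphism outside a null set, so its preimages of null sets are null. The first assertion follows by taking a countable union of iterated preimages.

In the last case, $\det(\mathrm{Id}-\tau\nabla^2f)$ is analytic and equals $1$ at a spurious point, by Lemma 1. So its zero set is null for every $\tau$. □

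## 4 Convergence analysis

We begin with a local study. Let $\bar z$ be a regular spurious point of finite order $d$, with the components numbered so that $\nabla f_1(\bar z)=0$. Let $\bar a$ be the vector given by Lemma 1 for $f_1$. Where $\nabla f_1(x)\ne0$, put
$$\varepsilon(x)=\|\nabla f_1(x)\|,\qquad b(x)=\frac{\nabla f_1(x)}{\varepsilon(x)},\qquad w(x)=\frac{p(x)}{\varepsilon(x)}.$$
Note that $\|w(x)\|\le1$.

**Lemma 4.** *There is a Lipschitz map $W$, defined near $(\bar a,0,\bar z)$, such that*
$$w(x)=W(b(x),\varepsilon(x),x)$$
*for all $x$ near $\bar z$ with $\varepsilon(x)>0$. It is a continuous selection of finitely many smooth maps, which are analytic if $f$ is. The vector $\bar w=W(\bar a,0,\bar z)$ is nonzero and satisfies $\langle\bar a,\bar w\rangle=\|\bar w\|^2$. Moreover, $w(x)\to\bar w$ as $x\to\bar z$.*

*Proof.* For $(b,e,x)$ near $(\bar a,0,\bar z)$, put $h_j=\nabla f_j(x)-eb$ for $j\ge2$. Let $W(b,e,x)$ be the element of least norm in $b+\operatorname{cone}\{h_2,\dots,h_m\}$. It is characterized by
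$$W=b+\sum_j\nu_jh_j,\qquad\nu_j\ge0,\qquad\langle W,h_j\rangle\ge0,\qquad\langle W,b\rangle=\|W\|^2. \tag{5}$$

We may take the support $J$ of $\nu$ to index a linearly independent family. By regularity, all families of at most $n$ vectors $h_j$ are uniformly independent. So these multipliers are bounded, and passing to limits in (5) shows that $W$ is continuous.

Furthermore, $W$ equals the orthogonal projection $W_J$ of $b$ onto $\{h_j:j\in J\}^\perp$. Each $W_J$ with $J$ of size at most $n$ is smooth near $(\bar a,0,\bar z)$, and analytic if $f$ is. A continuous selection of finitely many Lipschitz maps on a convex set is Lipschitz [17].

By Lemma 1(iii), $(b(x),\varepsilon(x),x)\to(\bar a,0,\bar z)$ as $x\to\bar z$. At these arguments,
$$\varepsilon W=\Big(1-\varepsilon\sum_j\nu_j\Big)\nabla f_1+\sum_j\varepsilon\nu_j\nabla f_j.$$
For small $\varepsilon$ this is a convex combination, and by (5) it satisfies (4). Hence $\varepsilon W=p$.

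Finally, take $y$ with $f(y)\prec f(\bar z)$. By Lemma 1(ii) and the strict form of (2), the vector $\bar z-y$ has positive inner product with $\bar a$ and with every $\nabla f_j(\bar z)$, $j\ge2$. So it has positive inner product with $\bar w$, and $\bar w\ne0$. □

Put $\theta=\|\bar w\|/4$. For small $r>0$, consider the compact set
$$\bar Z=\{z:\|z-\bar z\|\le r,\ D^if_1(z)=0\text{ for }1\le i<d\}.$$
Its points are regular spurious points of order $d$. Their data $c(z)$ and $a(z)$ from Lemma 1 are continuous in $z$, because $D^df_1$ is. By Lemma 4, for small $r$ we have
$$\langle a(z),w(x)\rangle\ge3\theta\|w(x)\|\ge9\theta^2 \tag{6}$$
whenever $z\in\bar Z$, $\|x-\bar z\|<2r$ and $\varepsilon(x)>0$. For $z\in\bar Z$, define the open convex sets
$$K(z)=\{x:\|x-z\|<r,\ \langle a(z),x-z\rangle>\theta\|x-z\|\},$$
$$K'(z)=\{x:\|x-z\|<r/2,\ \langle a(z),x-z\rangle>2\theta\|x-z\|\}.$$

**Lemma 5.** *For small $r$ the following statements hold, with constants independent of $r$ and of $z\in\bar Z$.*

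*i) On $K(z)$, with $\rho=\|x-z\|$, the function $\varepsilon$ is comparable to $\rho^{d-1}$, we have $\nabla\varepsilon=O(\rho)$ and $\nabla^2\varepsilon=O(1)$, and $w$ is Lipschitz.*

*ii) If nonstationary points $x^k$ converge to $z$ and $x^{k+1}=x^k-\tau_kp(x^k)$ with $\tau_k>0$, then $x^k\in K'(z)$ for all large $k$.*

*Proof.* Write $a=a(z)$, $c=c(z)$ and $t=\langle a,x-z\rangle$, so that $\theta\rho<t\le\rho$ on $K(z)$. Taylor's formula gives
$$\nabla f_1=cd\,t^{d-1}a+O(\rho^d),\qquad\nabla^2f_1=cd(d-1)\,t^{d-2}aa^T+O(\rho^{d-1}).$$
Thus $\varepsilon$ is comparable to $\rho^{d-1}$, and $b=a+O(\rho)$. Since $(\mathrm{Id}-bb^T)a=O(\rho)$, we obtain
$$Db=\varepsilon^{-1}(\mathrm{Id}-bb^T)\nabla^2f_1=O(1).$$
It follows that $\nabla\varepsilon=\nabla^2f_1\,b=O(\rho)$ and $\nabla^2\varepsilon=O(1)$. Lemma 4 then shows that $w$ is Lipschitz.

For (ii), write $x^k-z=\sum_{l\ge k}\tau_lp(x^l)$. By (6), for large $k$ all the terms are nonzero and lie in the closed convex cone $\{h:\langle a,h\rangle\ge3\theta\|h\|\}$. So their sum is nonzero and lies in this cone. □

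The next proposition contains the volume argument.

**Proposition 2.** *Let $\tau>0$ and $\Psi(x)=x-\tau p(x)$. Let $Z$ be a set of regular spurious points of finite order with $\mathcal H^{n-1}(Z)=0$. Then there is a null set $N_\tau$ that meets every sequence of nonstationary points which satisfies $x^{k+1}=\Psi(x^k)$ and converges to a point of $Z$.*

*Proof.* Split $Z$ according to the order and apply Lindelöf's theorem. We may then assume that $Z\subset\bar Z$, where $r$ is as small as we need.

Write $x^k=\Psi^k(x)$. Let $\mathcal B$ be the set of points $x$ for which $x^k$ converges to a point $\pi(x)\in\bar Z$ and $x^k\in K'(\pi(x))$ for all $k\ge0$. The set $\mathcal B$ and the map $\pi$ are Borel, and $\Psi(\mathcal B)\subset\mathcal B$. By Lemma 5(ii), it suffices to prove that $\pi^{-1}(Z)$ is null.

*Step 1: $\Psi$ is injective on $\mathcal B$.* For $x\in\mathcal B$, put $\rho(x)=\|x-\pi(x)\|$. The ball of center $x$ and radius $\theta\rho(x)/4$ lies in $K(\pi(x))$. By Lemma 5(i),
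$$\|\Psi(x)-x\|\le\tau\varepsilon(x)=O(\rho(x)^2), \tag{7}$$
and $\Psi-\mathrm{Id}=-\tau\varepsilon w$ has Lipschitz constant $O(r)<1/2$ on $K(\pi(x))$. Suppose that $\Psi(x)=\Psi(x')$, with $x,x'\in\mathcal B$ and $\rho(x')\le\rho(x)$. Then (7) gives $x'\in K(\pi(x))$, and hence $x'=x$.

*Step 2: the Jacobian.* At almost every $x\in\mathcal B$,
$$D\Psi=\mathrm{Id}-\tau w\nabla\varepsilon^T-\tau\varepsilon Dw,\qquad\det D\Psi=1-\tau\langle\nabla\varepsilon,w\rangle+O(\varepsilon).$$
On the other hand, since $\nabla^2\varepsilon$ is bounded,
$$\frac{\varepsilon(\Psi(x))}{\varepsilon(x)}=1-\tau\langle\nabla\varepsilon,w\rangle+O(\varepsilon).$$
Therefore
$$\det D\Psi(x)=\frac{\varepsilon(\Psi(x))}{\varepsilon(x)}\big(1+O(\varepsilon(x))\big).$$
By (6),
$$\langle\bar a,x^k-x^{k+1}\rangle\ge9\theta^2\tau\,\varepsilon(x^k), \tag{8}$$
so $\sum_k\varepsilon(x^k)$ is bounded uniformly on $\mathcal B$. The product of the first $k$ Jacobians along an orbit is thus at least a constant times $\varepsilon(x^k)/\varepsilon(x)$, and $\varepsilon(x)\le1$.

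We apply $k$ times the change of variables formula for injective locally Lipschitz maps [18]. This gives $c_1>0$ such that
$$|\Psi^k(A)\cap Q|\ge c_1\int_A\mathbf 1_Q(x^k)\,\varepsilon(x^k)\,dx \tag{9}$$
for all $k\geq 0$ and all Borel sets $A\subset\mathcal B$ and $Q\subset\mathbb R^n$.

*Step 3: summation along orbits.* By (8), $\mathcal B$ is the union of the countably many sets
$$A_{\eta,\delta}=\{x\in\mathcal B:\langle\bar a,\Psi(x)\rangle\le\eta<\langle\bar a,x\rangle,\ \rho(x)>\delta\},$$
with $\eta$ and $\delta>0$ rational. Fix one of them. By (8) and Step 1, its images $\Psi^k(A_{\eta,\delta})$, $k\ge0$, are pairwise disjoint.

Let $B$ be a ball of radius $s<\delta$, let $Q$ be the concentric ball of radius $2s$, and put $A=A_{\eta,\delta}\cap\pi^{-1}(B)$. For $x\in A$, let $k$ be the least index such that $\|x^l-\pi(x)\|\le s$ for all $l\ge k$. Then $k\ge1$, and (7) gives $\|x^k-\pi(x)\|\ge s/2$. The iterates from $x^k$ on lie in $Q$, and their steps have total length at least $s/2$. Hence
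$$\sum_{l\ge0}\mathbf 1_Q(x^l)\,\varepsilon(x^l)\ge\frac s{2\tau}.$$
Integrating over $A$, and using (9) and disjointness, we get
$$\frac{c_1s}{2\tau}\,|A|\le\sum_{l\ge0}|\Psi^l(A)\cap Q|\le|Q|.$$
Thus $|A_{\eta,\delta}\cap\pi^{-1}(B)|\le C s^{n-1}$, with $C$ independent of $B$. Since $Z$ can be covered by balls of radii $s_i<\delta$ with $\sum_is_i^{n-1}$ arbitrarily small, the set $A_{\eta,\delta}\cap\pi^{-1}(Z)$ is null. □

Proposition 2 concerns a constant stepsize. With several objectives, the search (3) may keep backtracking near a spurious point, because the other objectives need not have zero Hessians there. We now give two conditions under which it stabilizes. The first is the curvature bound
$$\beta\,\lambda_{\max}\big(\nabla^2f_j(z)\big)<2(1-\sigma),\qquad j=1,\dots,m. \tag{10}$$
By Lemma 1, it holds at every spurious point when $m=1$.

**Proposition 3.** *Let $z$ be a regular spurious point of finite order, and fix $\sigma$.*

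*i) If (10) holds, every infinite run converging to $z$ has $\gamma_k=1$ for large $k$.*

*ii) If $f$ is analytic, there is a countable set $E(z)$ such that, for $\beta\notin E(z)$, every infinite run converging to $z$ has $\gamma_k$ eventually constant.*

*Proof.* Take $\bar z=z$, and put
$$q_j=\langle\nabla^2f_j(z)\bar w,\bar w\rangle,\qquad\mu_j^k=\frac{\langle\nabla f_j(x^k),w(x^k)\rangle}{\varepsilon(x^k)}.$$
By (4), $\mu_j^k\ge\|w(x^k)\|^2$, and the right-hand side tends to $\|\bar w\|^2>0$. By Taylor's formula, the $j$-th inequality in (3) has the form
$$\gamma\beta\,(q_j+o(1))\le2(1-\sigma)\mu_j^k \tag{11}$$
as $k\to\infty$. This proves (i).

For (ii), we claim that $\mu_j^k$ tends to a limit $\mu_j\in(0,\infty]$ that depends neither on the run nor on $\beta$. Granting this, exclude the countably many $\beta$ for which $2^{-l}\beta q_j=2(1-\sigma)\mu_j$ for some $j$ and $l$. For each trial value of $\gamma$, the outcome of (11) is then eventually constant. A sufficiently small fixed $\gamma$ is eventually accepted, so $\gamma_k$ is eventually constant.

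To prove the claim, let $F=w/\langle\bar a,w\rangle$. This map is Lipschitz on $K(z)$ and tends to $F_0=\bar w/\|\bar w\|^2$ at $z$. For small $t\ge0$, define
$$\Gamma_1(t)=z+tF_0,\qquad\Gamma_{i+1}(t)=z+\int_0^tF(\Gamma_i(s))\,ds.$$

Each $\Gamma_i$ extends analytically to a neighborhood of $0$, has $\Gamma_i'(0)=F_0$, and lies in $K(z)$ for small $t>0$. Indeed, along any analytic arc from $z$ with this tangent, $\nabla f_1=t^{d-1}(cd\,\bar a+O(t))$. So $\varepsilon$ and $b$ are analytic in $t$. Along the arc, $w$ is a continuous selection of finitely many analytic functions, and so it coincides with one of them for small $t>0$. Induction on $i$ gives the assertion.

Put $t_k=\langle\bar a,x^k-z\rangle$. By Lemma 5 and (6), for large $k$ we have $x^k\in K(z)$ and $0<t_k-t_{k+1}=O(t_k^{d-1})$. Moreover,
$$x^k-z=\sum_{l\ge k}(t_l-t_{l+1})F(x^l).$$
This gives $x^k=\Gamma_1(t_k)+O(t_k^2)$. Suppose that $x^k=\Gamma_i(t_k)+O(t_k^{i+1})$. Replacing $F(x^l)$ by $F(\Gamma_i(t_l))$ in the sum costs $O(t_k^{i+2})$. Replacing the resulting Riemann sum by the integral costs $O\big(\sum_{l\ge k}(t_l-t_{l+1})^2\big)=O(t_k^d)$. By induction,
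$$x^k=\Gamma_{d-1}(t_k)+O(t_k^d).$$

The numerator and the denominator of $\mu_j^k$ are Lipschitz functions on $K(z)$. So they differ by $O(t_k^d)$ from their values at $\Gamma_{d-1}(t_k)$, while the denominator is comparable to $t_k^{d-1}$. Along $\Gamma_{d-1}$, their quotient is a quotient of analytic functions, and so it has a finite or infinite limit as $t\downarrow0$. This limit is $\mu_j$. □

We can now state the general avoidance theorem.

**Theorem 1.** *Fix $\sigma\in(0,1)$. Let $Z$ be a set of regular spurious points of finite order with $\mathcal H^{n-1}(Z)=0$. The starting points whose runs converge to a point of $Z$ form a null set in each of the following cases:*

*i) $\beta\notin E_0$ and (10) holds at every $z\in Z$;*

*ii) $f$ is analytic, $Z$ is countable, and $\beta$ lies outside the countable set $E_0\cup\bigcup_{z\in Z}E(z)$.*

*Proof.* A finite run converging to a point of $Z$ meets $Z$. By Proposition 3, an infinite one eventually has a constant stepsize $\tau=2^{-l}\beta$, and so it meets $N_\tau$ by Proposition 2. In both cases the run meets the null set $Z\cup\bigcup_{l\ge0}N_{2^{-l}\beta}$. Lemma 3 completes the proof. □

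The next theorem is the main result for analytic objectives.

**Theorem 2.** *Assume that $f$ is analytic and quasiconvex, and that all its spurious points are regular.*

*i) Suppose that no spurious point lies on a barrier of a component of $f$. Let $\beta\notin E_0$ satisfy (10) at every spurious point. Then, for almost every $x^0$, the run either converges to a weakly efficient point or satisfies $\|x^k\|\to\infty$. The second alternative is excluded if some $f_i$ has bounded sublevel sets.*

*ii) Suppose that some spurious point lies on such a barrier. Then, for all $\beta$ and $\sigma$, there is a nonempty open set of starting points whose runs converge to spurious points.*

*Proof.* In case (i), the spurious points have $\mathcal H^{n-1}$ measure zero by Lemma 2. The conclusion follows from Theorem 1(i) and Proposition 1.

In case (ii), let $\bar z$ be a spurious point on a barrier of $f_1$, and put $t=f_1(\bar z)$ and $L=\{f_1=t\}$. By Lemmas 1 and 2, both $\nabla f_1$ and $\nabla^2f_1$ vanish on $L$ near $\bar z$. Hence $\|\nabla f_1(x)\|=O(\operatorname{dist}(x,L)^2)$ near $\bar z$. Choose a ball $B$ around $\bar z$, containing no weakly efficient point, on which (6) holds and
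$$f_1(x)>t\ \Longrightarrow\ \beta\|\nabla f_1(x)\|<\operatorname{dist}(x,L)\ \text{ and }\ \langle\bar a,x-\bar z\rangle\ge-\theta\|x-\bar z\|.$$
The last inequality comes from Lemma 1(i).

Let $\|x^0-\bar z\|<\delta$ and $f_1(x^0)>t$. These conditions define a nonempty open set. Suppose that $x^0,\dots,x^k$ lie in $B$, and let $\ell$ be the total length of the steps between them. No step reaches $L$, so $f_1(x^k)>t$. By (6),
$$-\theta(\delta+\ell)\le\langle\bar a,x^k-\bar z\rangle\le\delta-3\theta\ell.$$
Thus $\ell\le\delta/\theta$ and $\|x^k-\bar z\|\le2\delta/\theta$. The next step is shorter than $\|x^k-\bar z\|$, so $x^{k+1}\in B$ if $\delta$ is small. By induction, the run stays in a compact subset of $B$. By Proposition 1 it converges to a stationary point, which is spurious. □

Theorem 1(ii) and Proposition 1 give the following consequence, in which $\beta$ may be arbitrarily large.

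**Corollary 1.** *Assume that $f$ is analytic and quasiconvex, that some $f_i$ has bounded sublevel sets, and that the spurious points are regular and countable. Then, for every $\sigma$ and all but countably many $\beta$, the run converges to a weakly efficient point for almost every $x^0$.*

For one objective, all the side conditions disappear.

**Corollary 2.** *Let $g:\mathbb R^n\to\mathbb R$ be analytic and quasiconvex and attain its minimum. Let $\beta>0$ and $\sigma\in(0,1)$ be arbitrary. The gradient method converges to a global minimizer from almost every starting point if and only if $g$ has no barrier.*

*Proof.* Every minimizer belongs to the set $T$ in the proof of Proposition 1, so every run converges to a critical point. If there are no spurious points, there is no barrier and every limit is a minimizer. Otherwise, the spurious points are regular, (10) holds at all of them, and $E_0=\emptyset$ by Lemma 3. All the points of a barrier are spurious, so Theorem 2 applies. □

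## 5 Examples and final remarks

We write $x=(\xi,u)\in\mathbb R^{n-1}\times\mathbb R$ and $e_n=(0,1)$.

**Example 1.** The function $v^3+\|\xi\|^4v$ is strictly increasing in $v$, so its level sets are graphs $v=V_t(\xi)$. Regard the Hessian of the graph through $(\xi,v)\ne0$ as a function of that point. It is continuous and invariant under $(\xi,v)\mapsto(s\xi,s^2v)$, $s>0$, and is therefore bounded. So for large $\Lambda$ all the functions $V_t(\xi)-\Lambda\|\xi\|^2$ are concave. Their hypographs are the sublevel sets of the polynomial $g_0$ in (1), which is therefore quasiconvex.

The pair $f=(g_0,\|x+e_n\|^2)$ has exactly one spurious point, the origin, and it is regular. Corollary 1 applies to this problem, although $g_0$ is not pseudoconvex.

**Example 2.** Constraints can create a trap. Let $n=2$, and minimize $g_0$ on $C=\{u\ge\xi\}$. The projected method of [3] is
$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kP_C\big(x^k-\beta\nabla g_0(x^k)\big).$$
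On the convex set $D=\{0<\xi\le u\le2\xi,\ u\le\delta\}$ we have $\beta\nabla g_0=h(\kappa,1)$, with $0<h=O(u^2)$ and $0\le\kappa=O(u)$.

For small $\delta$, the point $(\xi',u')=x-\beta\nabla g_0(x)$ has coordinates in $(0,\delta]$ and satisfies $u'\le2\xi'$. So either it lies in $D$, or its projection onto $C$ is a point of $D$ on the diagonal. Hence $D$ is invariant. The direction $(-1,-1)$ is a feasible descent direction at every nonzero point of the closure of $D$. Since accumulation points are stationary [2], every run from $D$ converges to the origin, which does not minimize $g_0$ on $C$.

The last result shows that finite order cannot be dropped from Theorem 1. In particular, Theorem 2(i) is false for $C^\infty$ objectives.

**Proposition 4.** *For all $n\ge2$ and $m\ge1$ there is a quasiconvex $C^\infty$ map $f:\mathbb R^n\to\mathbb R^m$ with the following properties. Its only stationary point is the origin, which is spurious and regular, and all the Hessians vanish there. For all $\beta$ and $\sigma$, the runs from some nonempty open set converge to the origin.*

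*Proof.* *Step 1: an isolated critical point of infinite order.* Let $M$ be smooth, positive and nondecreasing on $(0,\infty)$, equal to $\exp(-\log^2s)$ for small $s$, and constant for $s\ge1$. Put $M(0)=0$ and
$$G(\xi,\zeta)=\zeta\,M(s),\qquad s=\zeta^2+\|\xi\|^6.$$
Then $G$ is smooth, all its derivatives vanish at the origin, and $G_\zeta\ge M>0$ elsewhere. Its level sets are smooth graphs $\zeta=V_t(\xi)$, with $V_0=0$.

For small $s$, and with $\omega=|\log s|$, direct differentiation gives
$$\frac{G_\xi}{M}=O(\omega s^{1/3}),\quad\frac{G_{\xi\xi}}M=O(\omega^2s^{1/6}),\quad\frac{G_{\xi\zeta}}M=O(\omega^2s^{-1/6}),\quad\frac{G_{\zeta\zeta}}M=O(\omega^2s^{-1/2}).$$
Implicit differentiation yields $\nabla V_t=O(\omega s^{1/3})$ and $\nabla^2V_t=O(\omega^4s^{1/6})$. Both derivatives vanish where $s>1$. By compactness, they are bounded uniformly in $t$ and $\xi$.

*Step 2: a ridge on the positive levels.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $0<\zeta_0\le1$ and $q=(\|\xi\|^2+\zeta^8)^{1/2}$. Define
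$$R(\xi,\zeta)=-\zeta^2q\,\chi(\|\xi\|^2/\zeta^2)\,\chi(\zeta/\zeta_0)\quad\text{for }\zeta>0,$$
and $R=0$ for $\zeta\le0$. This function is smooth away from the origin.

On its support, $\zeta^4\le q\le2\zeta$, and
$$q_\xi=O(1),\qquad q_\zeta=O(\zeta^3),\qquad q_{\xi\zeta}=O(\zeta^{-1}),\qquad q_{\zeta\zeta}=O(\zeta^2).$$
Also, $q$ is convex in $\xi$. Hence, uniformly in $\zeta_0$, the first derivatives of $R$ are $O(\zeta^2)$, the derivatives $R_{\xi\zeta}$ and $R_{\zeta\zeta}$ are $O(\zeta)$, and the eigenvalues of $R_{\xi\xi}$ are bounded above. Fix $\zeta_0$ so that $\|\nabla R\|\le1/4$.

Define $\zeta=\zeta(\xi,u)$ and $g$ by
$$u=\zeta+R(\xi,\zeta)-\Lambda\|\xi\|^2,\qquad g(\xi,u)=G(\xi,\zeta).$$
Near the origin, $\|(\xi,\zeta)\|$ is comparable to $\|x\|$, and each derivative of $\zeta$ is bounded by a negative power of $\|x\|$. So $g$ is of class $C^\infty$, and all its derivatives vanish at the origin. Elsewhere $g_u>0$. The sublevel sets of $g$ are the hypographs of
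$$U_t(\xi)=V_t(\xi)+R(\xi,V_t(\xi))-\Lambda\|\xi\|^2.$$
By the preceding bounds, all the $U_t$ are concave for large $\Lambda$. Thus $g$ is quasiconvex.

Put $f_1=g$ and $f_j=\langle b_j,\cdot\rangle$ for $j\ge2$, where the $b_j$ have positive last coordinates and any $n$ or fewer of them are linearly independent. All the objectives strictly decrease along $-e_n$. So no point is weakly efficient, and the origin is the only stationary point. It is regular.

*Step 3: an invariant region.* Given $\beta$, let $D=\{0<\zeta\le\zeta_1,\ \|\xi\|\le\zeta^4\}$ with $\zeta_1$ small. This set has nonempty interior, and both cutoffs equal $1$ near it. On $D$,
$$\nabla g=g_u\,(-\nabla U_t,1)=g_u\,(\lambda\xi,1),\qquad\lambda=\frac{\zeta^2}q+2\Lambda+\frac{6(1+R_\zeta)\,\zeta M'\|\xi\|^4}{G_\zeta},$$
where $t=g(x)$. The last term tends to $0$ at the origin, so $\frac12\zeta^{-2}\le\lambda\le2\zeta^{-2}$. In particular, $\|\lambda\xi\|\le2\zeta^2$.

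For small $\zeta_1$, it follows that $\langle b_j,\nabla g\rangle\ge\|\nabla g\|^2$, and so $p=\nabla g$ on $D$. A step of the algorithm is therefore
$$\xi^+=(1-h\lambda)\xi,\qquad u^+=u-h,\qquad0<h=\gamma\beta g_u\le\zeta^3.$$
Along this step, $\frac45\le\partial_u\zeta\le\frac43$ and $\|\nabla_\xi\zeta\|\le1$, while $\|\xi^+-\xi\|\le h/4$. Hence $0<\zeta-2h\le\zeta^+<\zeta$. For $\zeta_1\le1/16$ we obtain
$$\|\xi^+\|\le\Big(1-\frac h{2\zeta^2}\Big)\zeta^4\le\Big(1-\frac{8h}\zeta\Big)\zeta^4\le(\zeta-2h)^4\le(\zeta^+)^4.$$
So $D$ is invariant. It is bounded, and by Proposition 1 every run from $D$ converges to the origin. □

Two questions remain open for analytic problems with $m\ge2$. We do not know whether regularity can be dropped. Nor do we know whether the bound (10) is needed when there are uncountably many spurious points.
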